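# $C^{1,1}$ functions, Riemann derivatives and algebraic creases

Claude

*Autonomous unpublished manuscript*

**Abstract**

La Torre and Rocca proved that a continuous function whose second forward Riemann derivative exists and is bounded, at all points and in all directions, is $C^{1,1}$ if its divided differences have an integrable majorant. We determine what happens without the majorant: near each point of a dense open subset of its singular set, the function is a $C^{1,1}$ function plus a multiple of the distance from a hyperplane.

More generally, we attach an explicit number $\kappa$ to every generalized Riemann derivative of order $k\ge2$. We consider continuous functions of $n\ge2$ variables for which this derivative exists at all points and in all directions and is locally bounded. If $\kappa$ is finite, pieces of algebraic hypersurfaces of degree at most $\kappa$ are dense in the singular set, and all such hypersurfaces occur. If $\kappa$ is infinite, every regular level set of a smooth function occurs. For finite $\kappa$ we characterize the removable sets and prove a weak $L^1$ lower bound for the majorants of singular functions, which is sharp for forward derivatives.

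**Keywords:** Riemann derivatives, divided differences, $C^{1,1}$ functions, singular sets, algebraic hypersurfaces

## 1 Introduction

Let $f$ be continuous on an open subset of $\mathbb R^n$, and suppose that
$$f''_r(x;d)=\lim_{h\to0}\frac{f(x+2hd)-2f(x+hd)+f(x)}{h^2}$$
exists for all $x$ and all unit vectors $d$. La Torre and Rocca [8, Theorem 2.3] showed that $f$ is of class $C^{1,1}$ exactly when, locally, $f''_r$ is bounded and the quotients above have an integrable majorant. They observed [8, Remark 2.1] that the second condition cannot be dropped, because of the function $|x|$.

In several variables one might expect many more counterexamples, such as functions with a corner along a sphere. We show that every counterexample contains a flat copy of $|x|$. For other derivatives the geometry changes. In the table, a *crease* is a hypersurface along which the function is singular (definition 2.2 is the precise version).

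| Derivative of order $k\ge2$ | Possible creases |
|---|---|
| symmetric, $k=2$ | none |
| symmetric, $k\ge3$ | hyperplanes |
| forward | algebraic hypersurfaces of degree $\le k-1$ |
| mean of forward and backward | arbitrary smooth hypersurfaces |

Theorems 2.1 and 2.2 settle the question for every generalized Riemann derivative of order $k\ge2$. Theorems 2.3 and 2.4 then show how far the majorant condition can be weakened or replaced.

The earlier work known to us, apart from [8], concerns one variable. The integrable majorant goes back to Butzer and Kozakiewicz [3], and [7] characterizes $C^{k,1}$ functions by Riemann derivatives. The first line of the table follows from Schwarz's classical theorem [11]; convexity theorems of that type for generalized derivatives were studied by Humke and Laczkovich [6]. Different Riemann derivatives are compared almost everywhere in [9] and [1], and at a single point in [2]. We are not aware of an earlier result which restricts the shape of the singular set in $\mathbb R^n$.

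Besides Baire's theorem, we borrow three ideas. Lemma 1.2 is a rescaling argument in the manner of Simon [10]. Relations (3) are Hadamard's compatibility conditions for jumps [5]. The divisibility argument in theorem 2.1 is the "smoothing cofactor" argument of spline theory [4], where the interfaces and the polynomial pieces are given in advance.

### 1.1 Riemann derivatives

Throughout, $n\ge2$, $k\ge2$ and $\Omega\subset\mathbb R^n$ is open. Following [1], we fix finitely many distinct real nodes $b_j$ and nonzero real coefficients $a_j$ with
$$\sum_j a_jb_j^m=0\quad(0\le m<k),\qquad \sum_j a_jb_j^k=k!,$$
and we put
$$\delta f(x;y)=\sum_j a_jf(x+b_jy),\qquad Rf(x;d)=\lim_{h\to0}\frac{\delta f(x;hd)}{h^k}.$$
The limit is two-sided, as in [8].

**Definition 1.1.** *The class $\mathcal R(\Omega)$ consists of the continuous functions $f:\Omega\to\mathbb R$ such that $Rf$ exists at every point of $\Omega\times S^{n-1}$ and is locally bounded there.*

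For $1\le m\le k$ we set $s_m=\sum_j a_j\,\mathrm{sgn}(b_j)\,b_j^m$. Thus
$$\sum_{\pm b_j>0}a_jb_j^m=\pm\frac{s_m}2\quad(1\le m<k),\qquad \sum_{\pm b_j>0}a_jb_j^k=\frac{k!\pm s_k}{2}.\tag{1}$$

**Definition 1.2.** *The crease degree of $R$ is $\kappa=\infty$ if $s_{k-1}=s_k=0$. Otherwise it is*
$$\kappa=\max\{\lfloor m/l\rfloor:\ 1\le l\le m\le k-1,\ \ s_l=s_{l+1}=\dots=s_m=0\},$$
*with $\kappa=0$ if there is no such pair $l,m$.*

A function is of class $C^{k-1,1}$ at a point if its derivatives of order $\le k-1$ exist and are Lipschitz near that point. Inequalities such as $|\varphi^{(k)}|\le M$ on an open set are meant in the sense of distributions. We use three standard facts.

(A) A continuous function is $C^{k-1,1}$ at a point if and only if its distributional derivatives of order $k$ are bounded near it. In that case $\delta f(x;y)=O(\|y\|^k)$, uniformly for $x$ near the point.

(B) Suppose $|Rf|\le M$ and $\varphi(t)=f(x+td)$, with $\|d\|=1$. Then $|\varphi^{(k)}|\le M$ on the open set where $\varphi$ is $C^{k-1,1}$, since $\varphi^{(k)}(t)=Rf(x+td;d)$ almost everywhere on that set.

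(C) If $\Gamma\subset S^{n-1}$ is open and nonempty, the operators $\partial_d^k$, $d\in\Gamma$, span all partial derivatives of order $k$. Indeed, a homogeneous polynomial which vanishes on $\Gamma$ is zero.

### 1.2 Approximation by polynomials

We write $E_m(\varphi;J)$ for the uniform distance, on an interval $J$, between $\varphi$ and the polynomials of degree $\le m$.

**Lemma 1.1.** *There are constants $A,C_0\ge1$, depending only on $R$, with the following property. Let $u<v$ and $\rho\ge A(v-u)$, and let $\varphi$ be continuous on $J=[u-\rho,v+\rho]$. Assume that $|\varphi^{(k)}|\le M$ on $(u-\rho,u)\cup(v,v+\rho)$, and that $|\delta\varphi(t;h)|\le M|h|^k$ whenever $t\in\{u,v\}$ and all the points $t+b_jh$ lie in $J$. Then $E_{k-1}(\varphi;J)\le C_0M\rho^k$.*

*Proof.* By scaling we take $u=0$ and $v=1$. Replacing $h$ by a fixed multiple of it, possibly negative, we may assume that the least positive node is $1$; this only affects the constants. Let $A=2\max|b_j|$. Let $\pi_-$ be the left Taylor polynomial of degree $k-1$ of $\varphi$ at $0$, and $\pi_+$ the right one at $1$. Put $e=\varphi-\pi_+$.

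We have $e=O(M)$ on $[1,A]$ and $\varphi-\pi_-=O(M)$ on $[-A,0]$. Since $\delta e=\delta\varphi$, for $0<h\le2$ we get
$$\sum_{b_j\ge1}a_je(b_jh)+\pi(h)=O(M),\qquad\text{where }\ \pi(h)=\sum_{b_j\le0}a_j(\pi_--\pi_+)(b_jh).\tag{2}$$
Taking $h\in[1,2]$ shows that $\pi=O(M)$ on $[1,2]$. As $\deg\pi<k$, the same holds on $[0,2]$.

Choose $\theta>1$ so that no node lies in $(1,\theta)$. If $e=O(M)$ on $[t,A]$, with $0<t\le1$, then (2) gives $e=O(M)$ on $[t/\theta,t]$. After a fixed number of steps, $\varphi-\pi_+=O(M)$ on $[1/4,1]$.

The hypotheses are invariant under $t\mapsto1-t$, so also $\varphi-\pi_-=O(M)$ on $[0,3/4]$. Hence $\pi_+-\pi_-$ is $O(M)$ on $[1/4,3/4]$, and $O(M\rho^{k-1})$ on $J$. It follows that $\varphi-\pi_+=O(M\rho^k)$ on $J$. □

**Lemma 1.2.** *Let $\varphi$ be continuous on an open interval $I$, and let $P\subset I$ be relatively closed and without isolated points. Assume that $|\varphi^{(k)}|\le M$ on $I\setminus P$, and that $|\delta\varphi(t;h)|\le M|h|^k$ whenever $t\in P$ and all the points $t+b_jh$ lie in $I$. Then $\varphi$ is $C^{k-1,1}$ at every point of $I$.*

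*Proof.* Let $\Phi$ be a primitive of $\varphi$. For a compact interval $J\subset I$ put
$$V(J)=\sup_{J'\subset J}\frac{E_k(\Phi;J')}{|J'|}\le\max_J|\varphi|,$$
the supremum being over subintervals. It suffices to prove that $V(J)\le C|J|^k$ with $C$ independent of $J$. Indeed, the ordinary differences of order $k+1$ of $\Phi$ are then $O(|h|^{k+1})$ uniformly, so $\Phi^{(k+1)}$ is bounded.

Suppose instead that $V(J_i)>i|J_i|^k$ for $i=1,2,\dots$ Choose $J_i'=[t_i,t_i+r_i]\subset J_i$ with $\lambda_i:=E_k(\Phi;J'_i)\ge r_iV(J_i)/2$. Let $\Phi_i$ be the function $\Phi(t_i+r_it)/\lambda_i$ on $[0,1]$, minus its best approximating polynomial of degree $\le k$. Then
$$\max|\Phi_i|=E_k(\Phi_i;[0,1])=1,\qquad E_k(\Phi_i;J)\le2|J|\quad(J\subset[0,1]).$$
The function $\varphi_i=\Phi_i'$ satisfies the hypotheses of the lemma on $(0,1)$, with the rescaled set $P_i$ and the constant $M_i=Mr_i^{k+1}/\lambda_i\le2M/i$.

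On a fixed partition of mesh $\varepsilon$, all the $\Phi_i$ are within $2\varepsilon$ of a bounded set in a finite-dimensional space of piecewise polynomials. So the sequence is totally bounded. Passing to a subsequence, $\Phi_i\to\Psi$ uniformly and $P_i\cup\{0,1\}\to Q$ in the Hausdorff metric. We have $E_k(\Psi;[0,1])=1$. We obtain a contradiction by showing that $\mu=\Psi^{(k+1)}=\lim\varphi_i^{(k)}$ vanishes near each $\tau\in(0,1)$. This is clear if $\tau\notin Q$.

Let $\tau$ be isolated in $Q$, say $Q\cap[\tau-3\rho,\tau+3\rho]=\{\tau\}$. For large $i$ the set $P_i\cap[\tau-2\rho,\tau+2\rho]$ is nonempty, and its extreme points $u_i,v_i$ tend to $\tau$. They are distinct, because $P_i$ has no isolated points. Lemma 1.1 gives $E_{k-1}(\varphi_i;[u_i-\rho,v_i+\rho])\to0$. Hence $\mu=0$ near $\tau$.

Finally, let $\tau$ be an accumulation point of $Q$. For a test function $w$ supported close to $0$, and $t$ close to $\tau$, consider the smooth function
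$$F(t)=\sum_{b_j\ne0}a_jb_j^k\int\mu(t+b_jh)w(h)\,dh,$$
where the integrals denote distributional pairings. It is the uniform limit of the functions $(-1)^k\int\delta\varphi_i(t;h)w^{(k)}(h)\,dh$, which are $O(M_i)$ on $P_i$. So $F$ vanishes on $Q$ near $\tau$, and therefore all its derivatives vanish at $\tau$. As distributions in $h$ near $0$,
$$\sum_{b_j\ne0}a_jb_j^k\,\mu^{(l)}(\tau+b_jh)=0,\qquad l=0,1,2,\dots$$
Let $L$ be the number of nonzero nodes. For $l<L$, differentiate the $l$-th identity $L-1-l$ times. This gives an invertible Vandermonde system for the distributions $a_jb_j^k\mu^{(L-1)}(\tau+b_jh)$. Thus $\mu$ is a polynomial near $\tau$. Putting $h=0$ in the identities now gives $k!\,\mu^{(l)}(\tau)=0$ for all $l$. So $\mu=0$ near $\tau$. □

**Lemma 1.3.** *Let $\gamma$ be Lipschitz on a ball $U\subset\mathbb R^{n-1}$, and put $X(x')=(x',\gamma(x'))$. Let $w_\alpha$, for $\alpha\in\mathbb N^n$ with $|\alpha|\le m$, be Lipschitz functions on $U$ such that*
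$$\partial_iw_\alpha=w_{\alpha+e_i}+(\partial_i\gamma)\,w_{\alpha+e_n}\quad\text{a.e.}\qquad(|\alpha|<m,\ i<n).\tag{3}$$
*If the $w_\alpha$ with $|\alpha|=m$ are constant, there is a polynomial $p$ of degree $\le m$ such that $w_\alpha=(\partial^\alpha p)\circ X$ for all $|\alpha|\le m$.*

*Proof.* The case $m=0$ is trivial. Let $p_0=\sum_{|\alpha|=m}w_\alpha x^\alpha/\alpha!$. The functions $w_\alpha-(\partial^\alpha p_0)\circ X$ satisfy (3), and those of order $m$ vanish. Hence those of order $m-1$ are constant, and induction applies. □

## 2 The main results

**Definition 2.1.** *The singular set $S(f)$ is the relatively closed set of points of $\Omega$ at which $f$ is not of class $C^{k-1,1}$.*

**Definition 2.2.** *Let $\kappa<\infty$. A patch is a nonempty set $V\cap\{q=0\}$, where $V$ is open, $q$ is a polynomial of degree $\le\kappa$, and $\nabla q\neq0$ on $V$. The patch is a crease of $f$ if $V\subset\Omega$ and*
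$$f=g+p\,\mathbf 1_{\{q>0\}}\quad\text{on }V,\tag{4}$$
*where $g$ is $C^{k-1,1}$ at every point of $V$, and $p$ is a nonzero polynomial of degree $\le k-1$ which vanishes on the patch. The points of the creases are called crease points.*

At a crease point $z$ there is no Taylor expansion $f(x)=\pi(x)+o(\|x-z\|^{k-1})$ with $\pi$ a polynomial, because the expansions on the two sides differ by $p$. In particular $S(f)\cap V$ is exactly the patch, and the crease points form a relatively open subset of $S(f)$.

**Example 2.1.** The forward derivative has $b_j=j$ and $a_j=(-1)^{k-j}\binom kj$ for $0\le j\le k$. Here $s_1=\dots=s_{k-1}=0$ and $s_k=k!$. So $\kappa=k-1$.

**Example 2.2.** The symmetric derivative has the same $a_j$, and $b_j=j-k/2$. The $k$-fold convolution of $\mathbf 1_{[-1/2,1/2]}$ is
$$\beta(t)=\frac1{2(k-1)!}\sum_ja_j\,\mathrm{sgn}(t+b_j)(t+b_j)^{k-1},$$
so $s_m=2\,m!\,\beta^{(k-1-m)}(0)$ for $1\le m<k$. By Fourier inversion, $s_m$ is a nonzero multiple of $\int_{\mathbb R}\xi^{-m-1}\sin^k\xi\,d\xi$. This integral vanishes if $k-m$ is even. It is positive if $k-m$ is odd; for odd $k$, write it as an alternating series with decreasing terms. So $\kappa=0$ for $k=2$, and $\kappa=1$ for $k\ge3$.

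**Example 2.3.** If $\delta$ is the forward difference, then $\frac12[\delta f(x;y)+(-1)^k\delta f(x;-y)]$ has $s_{k-1}=s_k=0$. So $\kappa=\infty$.

**Theorem 2.1.** *Assume that $\kappa<\infty$.*

*(i) For every $f\in\mathcal R(\Omega)$, the crease points are dense in $S(f)$. In particular, $S(f)=\emptyset$ if $\kappa=0$.*

*(ii) If $\kappa\ge1$, there is an integer $l\ge1$ such that, for every polynomial $q$ of degree $\le\kappa$, the function $f=(q^+)^l$ satisfies $Rf\equiv0$ on $\mathbb R^n\times S^{n-1}$. Every patch defined by $q$ is a crease of this function.*

*Proof.* i) Write $S=S(f)$. Let $O$ be an open set which meets $S$ and has compact closure in $\Omega$. We must find a crease point in $O$. Choose $M$ with $|Rf|<M$ on $O\times S^{n-1}$.

*Step 1: a line with an isolated singularity.* The locally compact space $(S\cap O)\times S^{n-1}$ is the union, over large $i$, of the closed sets
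$$\{(x,d):\ |\delta f(x;hd)|\le M|h|^k\text{ for }|h|\le1/i\}.$$
By Baire's theorem there are a small open ball $B\subset O$ meeting $S$ and a nonempty open set $\Gamma\subset S^{n-1}$ such that
$$|\delta f(x;hd)|\le M|h|^k\quad\text{if } x\in S\cap B,\ d\in\Gamma\text{ and all }x+b_jhd\in B.\tag{5}$$

Suppose that $f$ were $C^{k-1,1}$ along every chord of $B$ with direction in $\Gamma$. By (B) and Fubini's theorem, $|\partial_d^kf|\le M$ in $B$ for $d\in\Gamma$. Then (C) and (A) would give $S\cap B=\emptyset$.

So the restriction of $f$ to some chord, with direction $d_0\in\Gamma$, has a nonempty singular set $P$, and $P\subset S$. By (B), (5) and lemma 1.2, $P$ has an isolated point $z$. Put $\varphi(t)=f(z+td_0)$. Its one-sided Taylor polynomials $\pi_\pm$ of degree $k-1$ at $0$ exist by (B), and they differ because $0$ is singular. Consequently
$$\rho^{-k}E_{k-1}(\varphi;[-\rho,\rho])\to\infty\qquad(\rho\to0^+).\tag{6}$$
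Otherwise, along a sequence $\rho\to0$, a polynomial of degree $<k$ would be within $O(\rho^k)$ of $\pi_+$ on $[0,\rho]$ and of $\pi_-$ on $[-\rho,0]$. It would then be within $O(\rho^k)$ of both on $[-\rho,\rho]$, which forces $\pi_+=\pi_-$.

*Step 2: near $z$, the set $S$ is a Lipschitz graph.* Suppose that $z+td_0\in S$ for a small $t\ne0$. Lemma 1.1, applied to the points $0,t$ with $\rho=A|t|$, bounds the expression in (6) by $C_0M$. Hence $z$ is also isolated among the points of $S$ on the chord.

We can therefore fix $\rho>0$ so that the segment $z+[-3\rho,3\rho]d_0$ lies in $B$, meets $S$ only at $z$, and
$$E_{k-1}(\varphi;[-\rho/2,\rho/2])>C_0M\rho^k.\tag{7}$$
Let $(x,d)$ be close to $(z,d_0)$. By continuity, (7) holds also for $t\mapsto f(x+td)$. Since $S$ is relatively closed,
$$T=\{t\in[-3\rho,3\rho]:x+td\in S\}\subset[-\rho/(2A),\rho/(2A)].$$
If $T$ were empty, (B) and Taylor's formula would contradict (7). If $\min T<\max T$, lemma 1.1 would contradict (7). So $T$ consists of exactly one point.

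Choose orthonormal coordinates with $z=0$ and $d_0=e_n$. Taking $d=e_n$, we see that near $0$ the set $S$ is the graph of a function $\gamma$. This function is continuous, being bounded with closed graph. Letting $d$ vary, we see that no chord of the graph near $0$ has direction close to $e_n$. So $\gamma$ is Lipschitz near $0$.

Take a small ball $U\subset\mathbb R^{n-1}$ about $0$ and a small $\varepsilon>0$. Put $X(x')=(x',\gamma(x'))$ and
$$\Sigma=X(U),\qquad Z_\pm=\{X(x')\pm te_n:\ x'\in U,\ 0<t<\varepsilon\},\qquad Z=Z_+\cup\Sigma\cup Z_-.$$
Then $Z\subset B$ and $S\cap Z=\Sigma$.

*Step 3: the jump across $\Sigma$ is a polynomial.* By (B) and (C), the derivatives of order $k$ of $f$ are bounded on $Z_\pm$. These sets are bi-Lipschitz images of bounded convex sets. Hence, for $|\alpha|\le k-1$, the derivative $\partial^\alpha f$ is Lipschitz on each of them and has Lipschitz boundary values $v_\alpha^\pm(x')$ at $X(x')$.

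Let $w_\alpha=v^+_\alpha-v^-_\alpha$. Differentiating $(\partial^\alpha f)(X(x')+te_n)$ in $x'$ and letting $t\to0^\pm$, we obtain (3) with $m=k-1$. We claim that $w_\alpha$ is constant when $|\alpha|=k-1$.

Let $Y$ be an open ball about $e_n$, so small that $y/\|y\|\in\Gamma$ and $y_n>\mathrm{Lip}(\gamma)\|y'\|$ for $y\in Y$. We work on compact subsets of $U\times Y$. There $X(x')\pm ty\in Z_\pm$ for small $t>0$. For small $h\neq0$ put
$$R_h(x',y)=h^{-k}\delta f(X(x');hy).$$
These functions are uniformly bounded by (5). As $h\to0^+$ and as $h\to0^-$, they converge pointwise to the same function.

Fix $\alpha$ with $|\alpha|=k-1$, and set
$$H_{m,h}(x',y)=\sum_{b_j\ne0}a_jb_j^m\,(\partial^\alpha f)(X(x')+b_jhy).$$
For $i<n$ we have
$$h\,\partial_y^\alpha R_h=H_{k-1,h},\qquad \big(\partial_{y_i}+\partial_i\gamma(x')\,\partial_{y_n}\big)\partial^\alpha_yR_h=\partial_{x_i}H_{k,h}.\tag{8}$$
Indeed, both sides of the second identity are equal almost everywhere to
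$$\sum_{b_j\ne0}a_jb_j^k\,\big(\partial_i\partial^\alpha f+\partial_i\gamma(x')\,\partial_n\partial^\alpha f\big)(X(x')+b_jhy).$$
The chain rule is legitimate because, for each $x'$, the function $\partial^\alpha f$ is differentiable at all these points for almost every $y$.

By (1), as $h\to0^\pm$ we have, locally uniformly,
$$H_{k-1,h}\to\pm\frac{s_{k-1}}2w_\alpha,\qquad H_{k,h}\to\frac{k!}2(v^+_\alpha+v^-_\alpha)\pm\frac{s_k}2w_\alpha.$$
Now integrate (8) against a test function of $(x',y)$. On the left, all derivatives are taken in $y$, and the bounded coefficient $\partial_i\gamma$ does not depend on $y$. We may therefore move them onto the test function and use dominated convergence. The left side of the first identity tends to $0$. The left side of the second has the same limit for both signs of $h$. We conclude that
$$s_{k-1}w_\alpha=0,\qquad s_k\,\partial_iw_\alpha=0\quad(i<n).$$
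Since $(s_{k-1},s_k)\ne(0,0)$, the claim follows.

Lemma 1.3 gives a polynomial $p$ of degree $\le k-1$ with $w_\alpha=(\partial^\alpha p)\circ X$ for $|\alpha|\le k-1$. It vanishes on $\Sigma$, as $f$ is continuous. Put $g=f-p\mathbf 1_{Z_+}$. Its derivatives of order $\le k-1$ on $Z_\pm$ match along the null set $\Sigma$, and so extend to locally Lipschitz functions on $Z$. Hence $g$ is $C^{k-1,1}$ in $Z$. Since $\Sigma\subset S$, the polynomial $p$ is not zero.

*Step 4: the degree.* For $x\in\Sigma$, $y\in Y$ and small $h>0$, (1) gives
$$\delta f(x;hy)-\delta g(x;hy)=\frac12\sum_{m=1}^{k-1}\frac{s_mh^m}{m!}\,\partial_y^mp(x).$$
The left side is $O(h^k)$, and $Y$ is open. Writing $D^mp$ for the collection of derivatives of order $m$, we get
$$s_mD^mp=0\ \text{ on }\Sigma\qquad(1\le m\le k-1).\tag{9}$$

Among the nonzero polynomials which vanish on some nonempty relatively open part of $\Sigma$, choose one, $q$, of least degree. By minimality, $\nabla q$ does not vanish identically on that part. Replacing $U$ by a smaller ball, we may assume that $q=0$ and $\nabla q\ne0$ on $\Sigma$.

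Minimality also shows that $q$ is irreducible. Moreover, $q$ divides every polynomial $r$ which vanishes on $\Sigma$. Otherwise $q$ and $r$ would be coprime, and by Gauss's lemma the ideal $(q,r)$ would contain a nonzero polynomial in $x'$ alone. That polynomial would vanish on $U$, which is impossible.

Let $l$ be the least integer with $D^lp\not\equiv0$ on $\Sigma$. Let $m\ge l$ be the least integer with $D^{m+1}p\equiv0$ on $\Sigma$. Then $1\le l\le m\le k-1$, and (9) gives $s_l=\dots=s_m=0$.

Since $D^mp$ is constant on $\Sigma$, lemma 1.3 provides a polynomial $p_1$ of degree $\le m$ whose derivatives of order $\le m$ agree on $\Sigma$ with those of $p$. In particular $p_1\ne0$. If $p_1=q^ir$ with $0\le i<l$, then on $\Sigma$
$$0=\partial_d^ip_1=i!\,r\,(\partial_dq)^i\quad\text{for all }d,$$
so $q$ divides $r$. By induction $q^l$ divides $p_1$. Therefore
$$\deg q\le\lfloor m/l\rfloor\le\kappa.$$

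Near a point of $\Sigma$, the set $\{q=0\}$ is a smooth hypersurface containing $\Sigma$. By invariance of domain the two coincide near that point. After changing the sign of $q$ if necessary, $Z_+$ coincides there with $\{q>0\}$. This gives (4) on an open subset of $O$.

ii) Choose $l,m$ as in definition 1.2, with $\lfloor m/l\rfloor=\kappa$. Fix $x$ and $d$, and let $Q(t)=q(x+td)$. If $Q(0)\ne0$, then $f(x+td)$ is a polynomial of degree $<k$ near $t=0$. If $Q(0)=0$, then near $t=0$
$$f(x+td)=(c_0+c_1\,\mathrm{sgn}\,t)\,Q(t)^l$$
for some constants $c_0,c_1$, and $Q^l$ is a combination of $t^l,\dots,t^m$. For $l\le i\le m$, the difference $\delta$ at $0$ annihilates $t^i$, and it sends $t^i\,\mathrm{sgn}\,t$ to $s_ih^i\,\mathrm{sgn}\,h=0$.

In both cases $\delta f(x;hd)=0$ for small $h$. Finally, (4) holds with $g=0$ and $p=q^l$. □

**Corollary 2.1.** *Let $f$ be continuous on $\Omega$, and let $f''_r$ exist and be locally bounded on $\Omega\times S^{n-1}$. Near every point $z$ of a relatively open dense subset of $S(f)$,*
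$$f(x)=g(x)+c\,|\langle\nu,x-z\rangle|,$$
*with $g$ of class $C^{1,1}$, a constant $c\ne0$ and a constant unit vector $\nu$.*

*Proof.* Here $k=2$ and $\kappa=1$. In (4), $q$ is affine and $p$ is a nonzero multiple of $q$. Now use $2q^+=q+|q|$. □

When $\kappa$ is infinite, no algebraic restriction remains.

**Theorem 2.2.** *Assume that $\kappa=\infty$. For every $u\in C^\infty(\Omega)$, the function $f=(u^+)^{k-1}$ belongs to $\mathcal R(\Omega)$. If $0$ is a regular value of $u$, then $S(f)=\{u=0\}$.*

*Proof.* Where $u\ne0$, the derivative $Rf(x;d)$ is $0$ or $\partial_d^k(u^{k-1})(x)$. If $u(x)=0$ and $\partial_du(x)\ne0$, then
$$f(x+td)=\tfrac12(1\pm\mathrm{sgn}\,t)(c_1t^{k-1}+c_2t^k)+o(t^k),\qquad k!\,c_2=\partial_d^k(u^{k-1})(x).$$
Since $s_{k-1}=s_k=0$, we get $Rf(x;d)=k!\,c_2/2$.

If $u(x)=\partial_du(x)=0$, then $u^+(x+td)=\frac12(\partial^2_du(x))^+t^2+o(t^2)$. So $Rf(x;d)$ is $(\partial^2_du(x))^+$ for $k=2$, and $0$ for $k\ge3$.

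All these values are locally bounded. At a regular zero of $u$, the normal derivative of order $k-1$ of $f$ has a jump. □

**Remark 2.1.** The two-sided limit is essential in theorem 2.1. For the forward difference and any smooth $u$, the one-sided limits of $h^{-k}\delta(u^+)(x;hd)$ exist, and each equals $0$ or $\partial_d^ku(x)$. So bounded upper and lower derivatives allow corners along arbitrary smooth hypersurfaces.

We now return to the majorant. An integrable $G\geq0$ satisfies $\lambda|\{G>\lambda\}|\to0$, where $|\cdot|$ is Lebesgue measure. Hence the next result strengthens the sufficiency part of [8, Theorem 2.3].

**Theorem 2.3.** *Assume that $\kappa<\infty$. Let $f\in\mathcal R(\Omega)$, and let $d_1,\dots,d_n$ be linearly independent unit vectors. Then $f$ is of class $C^{k-1,1}$ at $x_0$ if and only if there are an open neighborhood $O$ of $x_0$, a number $\eta>0$ and a measurable function $G$ on $O$ such that*

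*(i) $|\delta f(x;hd_i)|\le G(x)|h|^k$ for $0<|h|<\eta$, $i=1,\dots,n$ and a.e. $x\in O$;*

*(ii) $\liminf_{\lambda\to\infty}\lambda\,|\{G>\lambda\}|=0$.*

*Proof.* i) Sufficiency. Since $f$ is continuous, using rational $h$ we may take the null set in (i) independent of $h$. Suppose that $x_0\in S(f)$. By theorem 2.1, $O$ contains a crease $\Sigma$. After shrinking it, we have $\partial_dq>0$ near $\Sigma$ for some $d=\pm d_i$.

Let $m$ be the least integer with $\partial_d^mp\not\equiv0$ on $\Sigma$. The lines through $\Sigma$ in direction $d$ cover an open set, so $m$ exists and $1\le m\le k-1$. Take a nonempty relatively compact open part $\Sigma'$ of $\Sigma$ on which $|\partial^m_dp|$ is bounded away from zero.

Choose a real $\theta$ such that $b_j\theta>1$ for exactly one index $j$. For $x\in\Sigma'$ and small $t>0$, (4) gives
$$|\delta f(x-td;\theta td)|=|a_j\,p(x+(b_j\theta-1)td)|+O(t^k)\ge c\,t^{k-1},$$
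with $c>0$ independent of $x$ and $t$. Thus $G\ge c'/t$ at almost all the points $x-td$. Those with $0<t<\tau$ fill a set of measure at least $c''\tau$. So $\lambda|\{G>\lambda\}|$ is bounded away from zero for large $\lambda$, contrary to (ii).

ii) Necessity. By (A), a constant $G$ will do. □

**Remark 2.2.** For forward derivatives of every order, theorem 2.3 is sharp. The function $f=\varepsilon(x_1^+)^{k-1}$, $\varepsilon>0$, is singular and satisfies $Rf\equiv0$. Its difference $\delta f(x;hd)$ vanishes unless $|x_1|<k|h|$, and is then $O(\varepsilon|h|^{k-1})$. So $G=C\varepsilon/|x_1|$ is a majorant for all directions. Hence the value $0$ in (ii) cannot be replaced by any positive upper bound. Also, $n-1$ directions do not suffice, since the differences along $e_2,\dots,e_n$ vanish.

The majorant can also be replaced by differentiability outside an exceptional set.

**Theorem 2.4.** *Assume that $\kappa<\infty$. For an arbitrary set $N\subset\mathbb R^n$ the following are equivalent:*

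*(i) for every open $\Omega$, each $f\in\mathcal R(\Omega)$ which has a Taylor expansion of order $k-1$ at every point of $\Omega\setminus N$ is $C^{k-1,1}$ at every point of $\Omega$;*

*(ii) $N$ contains no patch.*

*Proof.* If a function as in (i) is singular, it has a crease by theorem 2.1(i). There is no Taylor expansion of order $k-1$ at a crease point, so this crease lies in $N$. Conversely, if $N$ contains a patch $V\cap\{q=0\}$, the function of theorem 2.1(ii) violates (i) with $\Omega=V$. □

**Remark 2.3.** For $f''_r$, the sets removable in this sense are exactly those which contain no open piece of a hyperplane. A sphere is removable, and so is any totally disconnected set, even one of full measure. For the third forward derivative a sphere is no longer removable, as $(1-\|x\|^2)^+$ shows.

Our last theorem is global. We denote by $W(f)$ the relatively closed set of singular points which are not crease points, and by $\mathcal H^{n-1}$ Hausdorff measure.

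**Theorem 2.5.** *Assume that $\kappa<\infty$, that $\Omega$ is convex, and that $f\in\mathcal R(\Omega)$ satisfies $\mathcal H^{n-1}(W(f))=0$. Then $f=g+u$, where $g$ is $C^{k-1,1}$ at every point of $\Omega$, and $u$ is a polynomial of degree $\le k-1$ on each component of $\Omega\setminus S(f)$.*

*Proof.* The set $S(f)$ is the union of $W(f)$ and countably many patches, so it is Lebesgue null. For $|\alpha|=k$ let $T_\alpha=\partial^\alpha f$ on $\Omega\setminus S(f)$. By (B) and (C), $T_\alpha\in L^\infty_{loc}(\Omega)$. By (4), the relations
$$\partial_iT_{\beta+e_j}=\partial_jT_{\beta+e_i}\qquad(|\beta|=k-1)$$
hold in $\Omega\setminus W(f)$.

Given a test function $\psi$, cover $W(f)\cap\mathrm{spt}\,\psi$ by finitely many balls whose radii have $\sum r_i^{n-1}$ arbitrarily small. This yields smooth functions $\chi$ which vanish near that set, with $\|1-\chi\|_{L^1}+\|\nabla\chi\|_{L^1}$ arbitrarily small. Testing with $\chi\psi$ shows that the relations hold in all of $\Omega$.

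Poincaré's lemma, applied $k$ times, gives $g$ with $\partial^\alpha g=T_\alpha$ for $|\alpha|=k$. The derivatives of order $k$ of $u=f-g$ vanish outside $S(f)$. □

## 3 Counterexamples and optimality conditions

In this section $n=2$ and $R$ is the forward derivative. We use the following observation: if, along every half-line from $x$, the function $f$ is affine up to an error $o(t^k)$, then $Rf(x;\cdot)=0$.

First, "dense" in theorem 2.1 cannot be replaced by "almost every", with respect to either area or length.

**Example 3.1.** *There is a Lipschitz function $f$ with $Rf\equiv0$ such that $S(f)$ has positive area. Moreover, $f$ is nondifferentiable on a set of positive length which contains no crease point and meets every algebraic curve in a countable set.*

Let $K\subset[0,1]$ be a Cantor set of positive measure. Let $t_i$ and $r_i$ be the midpoints and half-lengths of its bounded gaps. Put
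$$\psi(t)=\sum_{i\ge1}2^{-i}r_i^k|t-t_i|,\qquad f(x)=|x_2-\psi(x_1)|.$$
Outside $K$, the function $\psi$ is locally piecewise affine. Let $t\in K$. At $t+h$, the $i$-th term agrees with its tangent line at $t$ unless $|h|\ge r_i$, and then differs from it by at most $2^{1-i}|h|^{k+1}$. So
$$\psi(t+h)=\psi(t)+\psi'(t)h+O(|h|^{k+1}).\tag{10}$$
The observation above gives $Rf\equiv0$. The set $S(f)$ contains the lines $x_1=t_i$, and hence $K\times\mathbb R$.

The graph $E$ of $\psi|_K$ has positive length, and $f$ is not differentiable at its points. No three of them are collinear, because $\psi$ is convex and has a corner between any two points of $K$.

If an algebraic curve met $E$ in an uncountable set, $\psi$ would agree on an uncountable subset of $K$ with a function analytic on an interval. By (10), the second derivative of that function would vanish at all non-isolated points of the subset. The function would then be affine, which is impossible. Finally, every neighborhood of a point of $E$ contains uncountably many points of $E$, so $E$ contains no crease point.

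Next, the measure hypothesis of theorem 2.5 cannot be relaxed to local finiteness.

**Example 3.2.** Take a locally finite triangulation of the half-plane $x_2>0$, so fine that the piecewise affine interpolant $\psi$ of $x_1^k$ satisfies $|x_1^k-\psi(x)|\le x_2^{k+1}$. Put $f=x_1^k-\psi$ for $x_2>0$, and $f=0$ elsewhere. Then $Rf(x;d)=k!\,d_1^k\,\mathbf 1_{\{x_2>0\}}$, so $f\in\mathcal R(\mathbb R^2)$.

The set $S(f)$ has zero area. The set $W(f)$ lies in the union of the line $x_2=0$ and the countable set of vertices, so it has locally finite length. A function $g$ as in theorem 2.5 would satisfy
$$\partial_1^kg=k!\,\mathbf 1_{\{x_2>0\}},\qquad\partial_1^{k-1}\partial_2g=0.$$
Applying $\partial_2$ to the first equation and $\partial_1$ to the second gives a contradiction.

Finally, in the sufficient optimality condition of [8, Theorem 3.2], the class $C^{1,1}$ cannot be replaced by $\mathcal R(\Omega)$.

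**Example 3.3.** Let $k=2$, $t_i=4^{-i}$ and $z_i=(t_i,t_i^{3/2})$. For a large $i_0$ put
$$f(x)=\|x\|^2-\sum_{i\ge i_0}\big(3t_i^2-\|x-z_i\|_\infty\big)^+.$$
The supports of the terms are disjoint squares which accumulate only at $0$. On the $i$-th square, $x_2/x_1=2^{-i}(1+o(1))$, so each line through $0$ meets at most one of them.

It follows that $f$ is locally Lipschitz and that $f''_r(x;d)=2$ for all $x$ and all unit vectors $d$. Also $f(x)=O(\|x\|^2)$, so $\nabla f(0)=0$. Nevertheless $f(z_i)=t_i^3-2t_i^2<0$, and the origin is not a local minimum.
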